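\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=70pt]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{itemsep=0.1cm,label=\upshape(\alph*)}
\numberwithin{equation}{subsection}
\newtheorem{Theorem}[equation]{Theorem}
\newtheorem{Proposition}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[equation]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\begin{document}
\title{Three strands, figure-eight sums and unknotting number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dranowski, Kabkov and Tubbenhauer found infinitely many two-bridge knots whose
unknotting number is three both before and after a figure-eight summand is
added. We give a short proof of their theorem. The upper bound is a few lines of
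algebra with three-strand braid words that have rational exponents, and all the
lower bounds follow from one signed statement about the knot $9_{10}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

We unknot a family of connected sums by writing them as closed words on three
strands and applying the braid relation.

\subsection{Motivation}

The \emph{unknotting number} $u(K)$ is the length of a shortest sequence of
crossing changes from $K$ to the unknot. A connected sum can be cheaper to unknot
than its two summands taken separately. The first examples came out of computer
searches, and they are usually verified by software or by following a long list
of moves. One would like to see the saving in a calculation that fits on a
blackboard.

\subsection{Contributions}

We reprove in full the theorem of Dranowski, Kabkov and Tubbenhauer
\cite[Theorem~5B.2]{DKT}, stated below as Theorem~\ref{thm:main}. It concerns
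two-bridge knots $K_0=9_{10},K_1,K_2,\dots$, and gives
$u(4_1\#K_k)=u(K_k)=3$ when $k$ is even.
\begin{itemize}
\item \textit{A braid calculation for the upper bound.} We show that two crossing
changes take $4_1\#K_k$ to an explicit Montesinos knot, where the third change can
be read off from the fractions. This replaces the eighteen-vertex diagram code,
the thirty-two listed Reidemeister moves and the coloring argument of
\cite[Section~5D]{DKT}.
\item \textit{One knot for all lower bounds.} For even $k$, both $K_k$ and
$4_1\#K_k$ arise from $9_{10}$ by changing positive crossings only. So one
signature and one lattice of rank five suffice. In \cite[Section~5E]{DKT} these
data are computed for every even $k$ and for the sums. Both proofs rest on the same
two general theorems, due to Owens and to Donaldson.
\end{itemize}

Non-additivity is due to Brittenham and Hermiller \cite{BH1}, and Wang and Zhang
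checked their first example by pictures \cite{WZ}. Brittenham and Hermiller also
discovered the bound $u(4_1\#9_{10})\leq3$ \cite[Theorem~1.1]{BH2}. The family in
\cite{DKT} varies a twist region in their diagram. Further computer-assisted
sequences appear in \cite{DHJM} and, for the trefoil, in \cite{DKT2}. Our first two
crossing changes are those of \cite{BH2,DKT}: we obtained them by rewriting the
marked diagram of \cite{DKT} on three strands. The third is of the standard kind
for Montesinos knots, see Torisu \cite{Tor}. Weighting Tait graphs by tangle
fractions is also classical, see e.g.\ \cite{GK}. In the lower bound, the idea of
allowing any number of positive changes comes from Cochran and Lickorish \cite{CL}
and Owens \cite{Ow2}. The count of coordinates follows \cite[Section~3.3]{Ow2} and
\cite[Section~5E]{DKT}, and $u(9_{10})=3$ was first proved in \cite{Ow1}. What we
add is the word calculation and the reduction of the family to a single knot.

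\subsection{How to read this paper}

Section~\ref{sec:background} sets up the words and states the results we quote.
Section~\ref{sec:family} states and proves the theorem. Its two halves,
Sections~\ref{subsec:upper} and~\ref{subsec:lower}, are independent, and neither
needs a computer. We do not revisit the experiments of \cite{DKT} or their separate
remark on Montesinos partners.

\section{Background and notation}\label{sec:background}

Diagrams are drawn on the two-sphere, and four-manifolds are smooth, compact and
oriented.

\subsection{Rational tangles}\label{subsec:tangles}

Put $[c_1,\dots,c_m]^\pm=c_1\pm1/[c_2,\dots,c_m]^\pm$ and $[c_m]^\pm=c_m$, where
$1/0=\infty$ and $1/\infty=0$. Let $[x]$ be the rational tangle of fraction
$x\in\Q\cup\{\infty\}$. If $x=[c_1,\dots,c_m]^+$ with $c_i\in\Z$, then $[x]$ has a
diagram made of twist boxes with $c_1,\dots,c_m$ signed crossings. We write
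$N(x_1,\dots,x_n)$ for the numerator closure of the horizontal sum
$[x_1]+\dots+[x_n]$. We use the following standard facts \cite{KL,ES,BZ}.
\begin{itemize}
\item A rational tangle is determined by its fraction and is unchanged by a
half-turn about any coordinate axis. A quarter-turn in the plane takes $[x]$ to
$[-1/x]$.
\item For $n\in\Z$ we have $[x]+[n]=[n]+[x]=[x+n]$. Hence integers can be moved
from one entry of $N(x_1,\dots,x_n)$ to another.
\item For reduced fractions, $N(p/q)$ and $N(p/q,p'/q')$ are rational links of
determinants $|p|$ and $|pq'+p'q|$. A rational link of determinant one is the
unknot, and one of larger odd determinant is a prime knot. Rational knots are
invertible, so their connected sums need no choice of orientation.
\end{itemize}

\subsection{Words on three strands}

Draw three horizontal strands. For $x\in\Q$, let $a^x$ denote $[x]$ placed on the
upper two strands, and $b^x$ the same tangle on the lower two. Words are read from
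left to right. Thus $a=a^1$ and $b=b^1$ are the usual braid generators. We have
$a^xa^n=a^na^x=a^{x+n}$ when $n$ is an integer, and likewise for $b$. We only ever
add two exponents when one of them is an integer.

In each of the braids $ab$ and $ba$, one strand passes entirely over or entirely
under the other two. A tangle on those two strands slides past it, so
\begin{equation}\label{eq:slide}
 b^x\,ab=ab\,a^x,\qquad a^x\,ba=ba\,b^x.
\end{equation}
Equivalently,
\begin{equation}\label{eq:conj}
 a^{-1}b^xa=ba^xb^{-1},\qquad ab^xa^{-1}=b^{-1}a^xb.
\end{equation}
We close a word as one closes a braid, and write $w\sim w'$ if the closures are
isotopic. For example, $ww'\sim w'w$.

\begin{Lemma}\label{lem:closures}
For nonzero rational exponents the following hold.
\begin{enumerate}
\item The closure of $a^xb^y$ is $N(x)\#N(y)$.
\item The closure of $a^xba^yb$ is $N(-1/x,1/2,-1/y)$.
\item $a^{x_1}b^{y_1}a^{x_2}b^{y_2}a^{x_3}b^{y_3}\sim
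 a^{x_1}b^{-1/x_3}a^{-1/y_3}b^{y_2}a^{-1/y_1}b^{-1/x_2}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (a), close the top strand above the word and the bottom strand below it. This
leaves $N(x)$ and $N(y)$ tied one after the other in the middle strand.

For the rest we use Tait graphs. A graph on the sphere with rational edge weights
determines a link by the medial construction: an edge of weight $x$ carries the
tangle $[x]$, placed so that the edge runs through it from top to bottom. By
half-turn invariance, the direction of the edge does not matter. Two edges bounding
a bigon merge, with their weights added, if one weight is an integer. A cycle with
weights $c_1,\dots,c_n$ gives $N(-1/c_1,\dots,-1/c_n)$, since drawing its edges
horizontally turns each tangle by a quarter.

Consider the closure of $a^{x_1}b^{y_1}\cdots a^{x_n}b^{y_n}$. Shade the region $H$
above the top strand and the regions $V_1,\dots,V_n$ between the lower two strands,
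with $V_i$ just below $a^{x_i}$. The resulting graph is a wheel with hub $H$. The
spoke $HV_i$ has weight $x_i$. The rim edge $V_iV_{i+1}$, with indices modulo $n$,
crosses $[y_i]$ horizontally and so has weight $-1/y_i$.

In (b) the two rim edges have weight $-1$ and bound a bigon. Merging them leaves a
cycle with weights $x,-2,y$, as required.

In (c) the wheel is a tetrahedron. Rotate it by the half-turn that exchanges $H$
with $V_1$ and $V_2$ with $V_3$. Now the hub is $V_1$ and the rim is $H,V_3,V_2$, in
this order. This is the wheel of the second word, see Figure~\ref{fig:tetra}.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,inner sep=0pt,
 minimum size=6.5mm,font=\small},w/.style={fill=white,inner sep=1.5pt,font=\small}]
\begin{scope}
 \node[v] (h) at (0,0) {$H$};
 \node[v] (p) at (90:2.9) {$V_1$};
 \node[v] (q) at (210:2.9) {$V_2$};
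 \node[v] (r) at (330:2.9) {$V_3$};
 \draw (h)--node[w]{$x_1$}(p) (h)--node[w]{$x_2$}(q) (h)--node[w]{$x_3$}(r)
  (p)--node[w]{$-1/y_1$}(q) (q)--node[w]{$-1/y_2$}(r) (r)--node[w]{$-1/y_3$}(p);
\end{scope}
\node at (3.7,0.6) {$\sim$};
\begin{scope}[xshift=7.4cm]
 \node[v] (h) at (0,0) {$V_1$};
 \node[v] (p) at (90:2.9) {$H$};
 \node[v] (q) at (210:2.9) {$V_3$};
 \node[v] (r) at (330:2.9) {$V_2$};
 \draw (h)--node[w]{$x_1$}(p) (h)--node[w]{$-1/y_3$}(q) (h)--node[w]{$-1/y_1$}(r)
  (p)--node[w]{$x_3$}(q) (q)--node[w]{$-1/y_2$}(r) (r)--node[w]{$x_2$}(p);
\end{scope}
\end{tikzpicture}
\caption{One weighted tetrahedron, read as a wheel in two ways.}
\label{fig:tetra}
\end{figure}

\subsection{Signed changes and definite forms}\label{subsec:forms}

Call a crossing change \emph{positive} or \emph{negative} according to the sign of
the crossing before the change. As usual, a sequence of changes separated by
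isotopies can be performed in one diagram with the same signs. Let $\sigma(J)$ be
the signature of the symmetrized Seifert form of a knot $J$, so that the trefoil
with negative crossings has signature $2$. Let $\Sigma(J)$ be the double branched
cover. We quote two results.
\begin{itemize}
\item \textit{Owens's theorem} \cite[(1), Theorem~3, Lemma~2.2 and the paragraph
after it]{Ow1}. Suppose that $J$ is unknotted by $m$ changes, of which $n$ are
negative. Then $n\geq\sigma(J)/2$, an inequality from \cite{CL}. If equality holds,
then $\Sigma(J)$ bounds a simply connected positive definite four-manifold whose
intersection form has rank $2m$, determinant $\det(J)$, and a basis containing $m$
pairwise orthogonal vectors of square two.
\item \textit{Donaldson's theorem} \cite{Don}. If a closed simply connected
four-manifold has a positive definite intersection form of rank $d$, then this form
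is the standard one on $\Z^d$.
\end{itemize}

\section{A family of figure-eight sums}\label{sec:family}

\subsection{The family}

Let $F=4_1=N(-5/2)$. This knot is amphichiral and has $u(F)=1$. For integers
$k\geq0$ define
\[
 K_k=N\bigl([3,3,3,2,k]^+\bigr)=N\Bigl(\frac{76k+33}{23k+10}\Bigr).
\]

\begin{Theorem}[{\cite[Theorem~5B.2]{DKT}}]\label{thm:main}
The knots $K_k$ are prime and no two are equal. They satisfy $u(K_k)\leq3$ and
$u(F\#K_k)\leq3$ for all $k\geq0$. If $k$ is even, then
\[
 u(F\#K_k)=u(K_k)=3<4=u(F)+u(K_k).
\]
The same is true with $K_k$ replaced by its mirror image.
\end{Theorem}

Since $76(23k+10)-23(76k+33)=1$, the determinant of $K_k$ is the odd number
$76k+33$. This proves the first sentence. Since $F$ is amphichiral, mirroring $K_k$
also mirrors $F\#K_k$, so we may use either chirality in each argument. It remains
to prove the upper bounds (Proposition~\ref{prop:upper}) and the lower bounds
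(Proposition~\ref{prop:lower}).

\subsection{Three changes through a Montesinos knot}\label{subsec:upper}

\begin{Lemma}\label{lem:two}
For every rational $s>0$, two crossing changes turn $F\#N([3,3,s]^+)$ into
$N(-2/5,1/2,s)$.
\end{Lemma}

\begin{proof}
Define $r$ by $1/r=3+1/s$, so that $[3,3,s]^+=3+r$. By
Lemma~\ref{lem:closures}(a) the sum is the closure of
$a^{-5/2}b^{3+r}=a^{-5/2}b^3aa^{-1}b^r$.

The first change replaces the letter $a^{-1}$ by $a$. We rewrite the result:
\begin{align*}
 a^{-5/2}b^3a^2b^r
 &\sim(a^{-1}b^3a)(ab^ra^{-1})\,a^{-1/2}&&\text{cyclically}\\
 &=(ba^3b^{-1})(b^{-1}a^rb)\,a^{-1/2}&&\text{by \eqref{eq:conj}}\\
 &\sim a^3b^{-2}a^rb\,a^{-1/2}b&&\text{cyclically}\\
 &\sim a^3b^2a^{-1}b\,a^{1/2}b^{-1/r}&&\text{by Lemma~\ref{lem:closures}(c)}\\
 &=a^2b^{-1}a^2b^2a^{1/2}b^{-1/r}&&\text{as }ab^2a^{-1}=b^{-1}a^2b.
\end{align*}

The second change replaces the letter $b^{-1}$ by $b$. The braid relation gives
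\[
 a^2ba^2b^2=a(bab)ab^2=aba(a^2ba)=aba^3ba,
\]
and therefore
\begin{align*}
 a^2ba^2b^2a^{1/2}b^{-1/r}
 &\sim b^{-1/r}\,ab\,a^3ba^{3/2}&&\text{cyclically}\\
 &=ab\,a^{3-1/r}ba^{3/2}&&\text{by \eqref{eq:slide}}\\
 &\sim a^{5/2}ba^{-1/s}b&&\text{cyclically, as }3-1/r=-1/s.
\end{align*}
By Lemma~\ref{lem:closures}(b) the closure of the last word is $N(-2/5,1/2,s)$.
\end{proof}

\begin{Proposition}\label{prop:upper}
We have $u(F\#K_k)\leq3$ and $u(K_k)\leq3$ for all $k\geq0$.
\end{Proposition}

\begin{proof}
Apply Lemma~\ref{lem:two} with $s=[3,2,k]^+=3+k/(2k+1)$. Two changes take $F\#K_k$
to
\[
 N\Bigl(-\frac25,\ \frac12,\ 3+\frac{k}{2k+1}\Bigr)
 =N\Bigl(\frac{18}5,\ -\frac12,\ \frac{k}{2k+1}\Bigr).
\]
A third change turns the tangle of fraction $18/5=[3,1,1,2]^+$ into that of
fraction $[3,-1,1,2]^+=0$. What remains is $N(-1/2,k/(2k+1))$. This rational link
has determinant $|2k-(2k+1)|=1$, so it is the unknot.

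For $K_k$ alone we use the same changes as \cite{DKT}. Two in the second box and
one in the third give the fraction $[3,-1,1,2,k]^+=-1/k$. The link $N(-1/k)$ is the
unknot, also for $k=0$.
\end{proof}

\begin{Remark}
For $k=0$ the knot reached after two changes is $N(-2/5,7/2)$. Its determinant is
$31$, in agreement with the intermediate knot $8_{14}$ in \cite{BH2}.
\end{Remark}

\subsection{Why one knot gives all the lower bounds}\label{subsec:lower}

Recall the Seifert surface attached to an even continued fraction
\cite[Chapter~12]{BZ}. If $e_1,\dots,e_{2g}$ are even, then
$N([e_1,\dots,e_{2g}]^-)$ bounds a linear plumbing of unknotted annuli with
$e_1,\dots,e_{2g}$ half-twists. We fix the mirror convention in which the
symmetrized Seifert form has diagonal $e_1,\dots,e_{2g}$. The core of the $i$th
annulus then has framing $e_i/2$. The two edges of an annulus are oppositely
oriented, so its twist crossings are negative when $e_i>0$. The double cover of the
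four-ball branched along the pushed-in surface is the linear plumbing of disc
bundles over spheres with weights $e_i$, and its intersection form is the
symmetrized Seifert form \cite{GL}.

For our knots the even expansions are
\begin{equation}\label{eq:even}
 \frac{33}{10}=[4,2,2,4]^-,\qquad
 \frac{76k+33}{23k+10}=[4,2,2,4,-2,k]^-\quad(k\geq0\text{ even}).
\end{equation}

\begin{Lemma}\label{lem:signed}
Every unknotting sequence for $K_0$ contains at least three negative changes.
\end{Lemma}

\begin{proof}
A linear plumbing with weights $c_1,\dots,c_l\geq2$ is simply connected and
positive definite, and its boundary is $[c_1,\dots,c_l]^-$ surgery on the unknot.
So \eqref{eq:even} shows that $\sigma(K_0)=4$ and that $\Sigma(K_0)$ is $33/10$
surgery on the unknot (compare \cite[Section~6]{Ow1}). Since
$-10\equiv23\pmod{33}$, the manifold $-\Sigma(K_0)$ is surgery with coefficient
$33/23=[2,2,5,2,2]^-$. It bounds the plumbing $P$ with these five weights, whose
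form has determinant $33$. Let $v_1,\dots,v_5$ be the basis given by the vertices.

Suppose that $m$ changes unknot $K_0$ and that at most two are negative. By the
signature inequality exactly two are negative. Owens's theorem then gives a
manifold $W$ with boundary $\Sigma(K_0)$, whose basis of $2m$ vectors contains
orthogonal vectors $x_1,\dots,x_m$ of square two. The union $W\cup P$ is closed and
simply connected. As $\Sigma(K_0)$ is a rational homology sphere, the orthogonal sum
$H_2(W)\oplus H_2(P)$ has finite index in $H_2(W\cup P)$. By Donaldson's theorem the
latter is the standard lattice $\Z^{2m+5}$.

Each of $v_1,v_2,v_4,v_5,x_1,\dots,x_m$ has square two, so it has two entries $\pm1$
and no other nonzero entry. No two of these vectors have the same support.
Otherwise two rows of the Gram matrix of $H_2(W)\oplus H_2(P)$ would agree modulo
two, whereas its determinant is $33^2$. Hence two of them are orthogonal exactly when
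their supports are disjoint. The pairs $\{v_1,v_2\}$ and $\{v_4,v_5\}$ therefore
occupy three coordinates each, every $x_i$ occupies two, and these sets of
coordinates are disjoint. This gives $2m+6\leq2m+5$, a contradiction.
\end{proof}

\begin{Proposition}\label{prop:lower}
If $k\geq0$ is even, then $u(K_k)\geq3$ and $u(F\#K_k)\geq3$.
\end{Proposition}

\begin{proof}
Let $j\geq0$ be even. By \eqref{eq:even}, the knot $K_{j+2}$ arises from $K_j$ by
adding two negative crossings to the last annulus. This takes one positive change:
create a cancelling pair of crossings there and change the positive one. Next, $F$
is amphichiral, so its single unknotting change can be taken to be negative. Read
backwards, this is a positive change that ties a summand $F$ into any knot. Thus
every arrow in
\[
 K_0\longrightarrow K_2\longrightarrow\cdots\longrightarrow K_k
 \longrightarrow F\#K_k
\]
is a positive change. If $K_k$ or $F\#K_k$ could be unknotted by at most two changes,
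then $K_0$ would have an unknotting sequence with at most two negative changes.
Lemma~\ref{lem:signed} rules this out.
\end{proof}

Theorem~\ref{thm:main} follows.

\begin{thebibliography}{DHJM}
\bibitem[BH1]{BH1} M.~Brittenham and S.~Hermiller, Unknotting number is not additive
under connected sum, \emph{Ann. of Math.} (2) 204 (2026), 795--817.
\bibitem[BH2]{BH2} M.~Brittenham and S.~Hermiller, Unknotting number and connected
sums: The knots $4_1$ and $5_1$, arXiv:2601.18757.
\bibitem[BZ]{BZ} G.~Burde and H.~Zieschang, \emph{Knots}, de Gruyter, Berlin, 1985.
\bibitem[CL]{CL} T.~D.~Cochran and W.~B.~R.~Lickorish, Unknotting information from
4-manifolds, \emph{Trans. Amer. Math. Soc.} 297 (1986), 125--142.
\bibitem[DHJM]{DHJM} Y.~Dai, O.~Hayman, A.~Juh\'asz and L.~Morellato, Computations
of the slice genus and the unknotting number of links via machine learning,
arXiv:2610.10206.
\bibitem[Don]{Don} S.~K.~Donaldson, An application of gauge theory to
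four-dimensional topology, \emph{J. Differential Geom.} 18 (1983), 279--315.
\bibitem[DKT1]{DKT} A.~Dranowski, Y.~Kabkov and D.~Tubbenhauer, RL unknotter, hard
unknots and unknotting number, arXiv:2603.07955.
\bibitem[DKT2]{DKT2} A.~Dranowski, Y.~Kabkov and D.~Tubbenhauer, Unknotting number
is strictly subadditive for the trefoil, arXiv:2611.29233.
\bibitem[ES]{ES} C.~Ernst and D.~W.~Sumners, A calculus for rational tangles:
applications to DNA recombination, \emph{Math. Proc. Cambridge Philos. Soc.} 108
(1990), 489--515.
\bibitem[GK]{GK} J.~R.~Goldman and L.~H.~Kauffman, Knots, tangles, and electrical
networks, \emph{Adv. in Appl. Math.} 14 (1993), 267--306.
\bibitem[GL]{GL} C.~McA.~Gordon and R.~A.~Litherland, On the signature of a link,
\emph{Invent. Math.} 47 (1978), 53--69.
\bibitem[KL]{KL} L.~H.~Kauffman and S.~Lambropoulou, On the classification of
rational knots, \emph{Enseign. Math.} (2) 49 (2003), 357--410.
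\bibitem[Ow1]{Ow1} B.~Owens, Unknotting information from Heegaard Floer homology,
\emph{Adv. Math.} 217 (2008), 2353--2376.
\bibitem[Ow2]{Ow2} B.~Owens, On slicing invariants of knots, arXiv:0802.2109.
\bibitem[Tor]{Tor} I.~Torisu, A note on Montesinos links with unlinking number one
(conjectures and partial solutions), \emph{Kobe J. Math.} 13 (1996), 167--175.
\bibitem[WZ]{WZ} C.~Wang and Y.~Zhang, A remark on the counterexample to the
unknotting number conjecture, arXiv:2507.14265.
\end{thebibliography}

\end{document}
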